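# Local Minima in the Diffusion Loss of Gaussian Mixture Models: Obstructions for Every Noise Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models are trained by minimizing a weighted average of denoising errors over many noise levels. Heavy noise lets distant clusters interact, which suggests that a suitable weighting might remove the bad local optima that afflict the likelihood of a Gaussian mixture. We prove that no weighting does. In every dimension $d\ge 10$ we construct a single equally weighted mixture of spherical Gaussians, with arbitrarily large separation, whose population loss has a bad local minimum for *every* weighting, including weightings chosen with knowledge of the mixture. These minima miss a true component, and their likelihood can be made arbitrarily poor. In every dimension, each weighting fails on some such mixture. We also show that, for flow matching and every other integrable power-law weighting heavier than that of the likelihood, there are $k$-component mixtures on which randomly initialized gradient flow is trapped with probability $1-\exp(-k^{\Omega(1)})$.

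## 1 Introduction

Score matching [1] and its denoising form [2] underlie diffusion models [3, 4] and flow matching [5]. These methods add Gaussian noise to the data and fit the score of the noisy distribution at many noise levels at once. Their objectives differ only in the weight given to each level [6], and one particular weighting recovers maximum likelihood [7]. Gaussian mixture models are the standard test case for the theory of these objectives, because their scores are explicit at every noise level.

The statistical value of using many levels is well documented. At a single small level, score matching is nearly blind to how mass is divided among distant clusters [3, 8], and integrating over levels restores this information [9, 10].

Less is known about optimization. For the likelihood, Jin et al. [11] showed that uniform mixtures of three or more well-separated Gaussians can have arbitrarily bad local optima, and that randomly initialized EM can fail with high probability. Remedies studied since then change the model or the loss, by adding components [12], freeing the weights [13], or using optimal transport [14]. For the diffusion loss, Shah, Chen and Klivans [15] proved that gradient descent learns two components from a random start, using a large noise level followed by a small one. For more components, their guarantee needs a warm start. Later work treats over-parameterized models fitted to one Gaussian [16], or replaces the loss by the reverse Fisher divergence [17]. This leaves a basic question open:

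> Given a well-separated uniform mixture of spherical Gaussians, can the noise levels be weighted so that the population diffusion loss has no bad local minima?

**What large noise can repair.** There is good reason to expect a positive answer. In the example of [11], one fitted mean covers two nearby components, while two fitted means share a distant third. The fitted mixture therefore has the wrong overall mean. As the noise level grows, the denoising error converges to the squared difference of the overall means, and its gradient converges as well. A large noise level thus destroys this local optimum. More generally, heavy noise turns mixture estimation into a sequence of moment-matching problems [18], in which all components interact. A counterexample must withstand this regime, the low-noise regime, and every combination of the two with the levels in between.

Our first contribution is such a counterexample. We construct one mixture, with a number of components that does not depend on its separation, for which every weighting has a local minimum that misses a component. The construction uses ten dimensions. If the mixture may depend on the weighting, one dimension is enough.

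Our second contribution concerns typical starting points. We consider power-law weightings that put more weight on large noise than the likelihood does, a class that includes flow matching. For each of them we give a mixture on the line such that, with high probability, no descent path from a random initialization reaches all of the components.

Section 2 defines the model and the loss, and Section 3 states the results. Section 4 contains the proofs, apart from four technical lemmas that are proved in the appendix.

## 2 Background and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B(y,r)$ for a closed ball, and $\phi_\sigma$ for the density of $N(0,\sigma^2I_d)$. The vector $Z$ is standard Gaussian.

### 2.1 Gaussian Mixture Models

Let $G$ be a finitely supported probability measure on $\mathbb R^d$, and let $\sigma>0$. We set $p_G=G*\phi_\sigma$ and write $\mathbb E_G[\,\cdot\mid x]$ for expectation over $Y\sim G$ given $Y+\sigma Z=x$. The dependence on $\sigma$ is left implicit. The posterior mean $m_G(x)=\mathbb E_G[Y\mid x]$ determines the score:

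$$\nabla\log p_G(x)=\frac{m_G(x)-x}{\sigma^2}.\tag{1}$$

For $\theta=(\theta_1,\dots,\theta_k)$, let $G_\theta=\frac1k\sum_i\delta_{\theta_i}$, and abbreviate $p_{G_\theta},m_{G_\theta},\mathbb E_{G_\theta}$ to $p_\theta,m_\theta,\mathbb E_\theta$. The data have density $p_\mu$ with $\sigma=1$. We call the $\mu_j$ the *true means* and the $\theta_i$ the *fitted means*. Only the means are trained.

The mixture is *$\Delta$-separated* if $|\mu_i-\mu_j|\ge\Delta$ for all $i\ne j$. We say that $\theta$ *misses a component* if some true mean is at distance at least $\Delta/2$ from every fitted mean. A local minimum that misses a component is called *bad*. At such a point, with $\sigma=1$,

$$\mathrm{KL}(p_\mu\,\|\,p_\theta)\ \ge\ \frac{(\Delta/2-\sqrt d)_+^2}{2k}-\frac d2-\log k.\tag{2}$$

Indeed, $-\log p_\theta(x)\ge\frac d2\log 2\pi+\frac12\min_i|x-\theta_i|^2$, and the entropy of $p_\mu$ is at most $\frac d2\log(2\pi e)+\log k$.

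### 2.2 The Diffusion Loss

Adding noise of variance $t^2$ to the data gives the density $p_\mu$ with $\sigma^2=1+t^2$. By (1), the excess loss at this level for predicting the score, the noise, the clean sample or the velocity is a multiple of

$$\ell_\sigma(\theta)=\ell_\sigma(\theta;\mu)=\int|m_\theta(x)-m_\mu(x)|^2\,p_\mu(x)\,dx.$$

Rescaling the noisy sample, as variance-preserving schemes do, changes only the multiple.

A *weighting* is a finite, nonzero, nonnegative Borel measure $w$ on $[1,\infty)$. Its population diffusion loss is

$$L_w(\theta)=\int\ell_\sigma(\theta)\,dw(\sigma).$$

Requiring $w$ to be finite loses nothing. If $\theta$ is a nontrivial translate of $\mu$, then $\ell_\sigma(\theta)$ is bounded away from zero on $[1,\infty)$, so an infinite measure would give an infinite loss. The function $L_w$ is continuous, and it vanishes exactly at the permutations of $\mu$.

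Point masses give the single-level losses used in [15]. The measure $\sigma^{-3}d\sigma$ on $[s,\infty)$ gives the KL divergence between the two mixtures at level $s$, so $s=1$ is maximum likelihood. Flow matching with straight paths and uniform time corresponds to $\sqrt{\sigma^2-1}\,\sigma^{-3}d\sigma$.

### 2.3 Random Initialization

By *random initialization* we mean that the $k$ initial means are independent draws from the data distribution. This is the population version of starting from $k$ randomly chosen data points.

## 3 Main results

### 3.1 Structural properties

**Theorem 1.** *For every $d\ge10$ there is a number $k_0(d)$ with the following property. For all $k\ge k_0(d)$ and $\Delta\ge3$, there is a $\Delta$-separated uniform mixture of $k$ unit-variance Gaussians in $\mathbb R^d$ such that $L_w$ has a bad local minimum for every weighting $w$.*

Since $k_0$ does not depend on $\Delta$, the bound (2) makes the likelihood at these minima arbitrarily poor while $k$ and $d$ stay fixed.

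The mixture contains three traps.

1. **High noise.** Some means are moved from the odd to the even vertices of a five-dimensional cube. This preserves all moments up to order four, whereas moving any mean away from the vertices disturbs one of those moments.
2. **Intermediate noise.** A similar exchange is made on a larger cube. Its vertices carry clusters of order $k$ means, so the miscount costs only about $k^{-2}$. A mean that leaves its cluster to correct the miscount pays about $k^{-1}$.
3. **Low noise.** This is a version of the configuration of [11], in which single means cover several components and pairs of means share one. We arrange it to match three moments.

We show that a weighting that avoids the first two traps has a tail no heavier than that of the likelihood weighting, over the relevant range of scales. Such a weighting falls into the third trap.

If the weighting is given in advance, the high-noise trap is unnecessary and the restriction on the dimension disappears.

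**Theorem 2.** *For every $d\ge1$ there is a number $k_0(d)$ with the following property. For all $k\ge k_0(d)$, all $\Delta\ge3$ and every weighting $w$, there is a $\Delta$-separated uniform mixture of $k$ unit-variance Gaussians in $\mathbb R^d$ for which $L_w$ has a bad local minimum.*

The proofs give a very large $k_0$, which we have not optimized. Both theorems concern equal, fixed mixing weights and the correct number of components. They describe the landscape of each objective, and do not analyze algorithms that change the weighting during training.

### 3.2 Algorithmic consequences

We say that $w$ has *exponent* $p$ if, on some half-line $[\sigma_0,\infty)$, it has a density between $c_1\sigma^{p-3}$ and $c_2\sigma^{p-3}$, with $c_1,c_2>0$. Finiteness forces $p<2$. The likelihood, which is the case treated in [11], has exponent $0$. Flow matching has exponent $1$.

**Theorem 3.** *Let $w$ have exponent $p\in(0,2)$, and set $\varepsilon=\frac1{36}\big(\frac1{\max(p,1)}-\frac12\big)$. For all $k\ge k_0(w)$ and $\Delta\ge3$, there is a $\Delta$-separated uniform mixture of $k$ unit-variance Gaussians on the line with the following property. With probability at least $1-e^{-k^\varepsilon}$ over a random initialization $\theta^0$, every point in the connected component of $\{\theta:L_w(\theta)\le L_w(\theta^0)\}$ containing $\theta^0$ misses a component of the mixture.*

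In particular, gradient flow misses a component at all times, and a constant chance of success requires $\Omega(e^{k^\varepsilon})$ restarts.

The proof places the true means in many large clusters. A random start miscounts each cluster by roughly $\sqrt k$ means, and the large noise levels detect this. However, the smaller levels keep almost all fitted means close to their clusters. We show that the small displacements that remain possible cannot save enough loss to pay for the departure of even one mean.

## 4 Proofs

Throughout, $\lambda=\log k$ and $k$ is large. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d$.

We find local minima by comparing an interior point with a boundary, as in [11]. Suppose that $U$ is compact, that every point of $U$ misses a component, and that $\theta'\in U$. If $L_w(\theta')<\min_{\partial U}L_w$, then a minimizer of $L_w$ on $U$ is interior, and is therefore a bad local minimum. Hence, *if $L_w$ has no bad local minimum*, then

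$$\min_{\partial U}L_w\le L_w(\theta').\tag{3}$$

### 4.1 Three estimates

The following lemmas hold for every $\sigma>0$, and are proved in the appendix. The first gives bounds that do not depend on the diameter of the mixture.

**Lemma 1.** *If $G(B(x,\rho))\ge\beta$, then*

$$|m_G(x)-x|^2\le\mathbb E_G\big[|Y-x|^2\mid x\big]\le\rho^2+2\sigma^2\log(1/\beta).$$

*If every true mean is within $\rho$ of a fitted mean, then $\ell_\sigma(\theta)\le C(\rho^2+\sigma^2\lambda)$. On any convex set of such $\theta$, the function $\sqrt{\ell_\sigma}$ is $C(\rho^2/\sigma^2+\lambda)$-Lipschitz for the norm $\max_i|\theta_i|$.*

The second bounds the cost of a miscount. Given two mixing measures $G,G'$, define a seminorm on signed measures by

$$N(\nu)^2=\int\Big|\int(y-m_G(x))\,\phi_\sigma(x-y)\,d\nu(y)\Big|^2\frac{dx}{p_{G'}(x)}.$$

For $\nu=G-G'$, the inner integral equals $p_{G'}(m_G-m_{G'})$. Thus $N(G-G')=\|m_G-m_{G'}\|_{L^2(p_{G'})}$, which equals $\sqrt{\ell_\sigma(\theta)}$ when $G=G_\theta$ and $G'=G_\mu$. We write $\|\nu\|$ for the total variation of $\nu$.

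**Lemma 2.** *Suppose that $G$ and $G'$ each give mass at least $\beta$ to $B(y,\sigma)$.*

*(a) Let $1\le j\le5$ and $r\le\sigma$. If $\nu$ is supported in $B(y,r)$ and annihilates all polynomials of degree less than $j$, then $N(\nu)\le C\beta^{-1}\|\nu\|\,r^j/\sigma^{j-1}$.*

*(b) If no atom of $G$ has distance from $y$ in the interval $(\rho,D)$, then $N(\delta_y)\le C\beta^{-1}(\rho+\sigma^2/D)$.*

Part (a) is a local form of the familiar principle that matching moments makes smoothed distributions close [18, 19]. The third lemma bounds from below the cost of fitted mass that strays from the true means.

**Lemma 3.** *Let $|z-y|=K\sigma$, and suppose that every true mean is at distance at least $(K-1)\sigma$ from $z$. Suppose that $G_\theta(B(z,\sigma))\ge f$ and $G_\mu(B(y,\sigma))\ge\beta$. Suppose also that, for some $\alpha\le1$, both measures give mass at most $\alpha$ to the ball about $y$ of radius $\big(2K+1+\sqrt{2\log(1/\alpha)}\big)\sigma$. If $K\ge6+\sqrt{2\log(\alpha^2/(f\beta))}$, then*

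$$\ell_\sigma(\theta)\ge c\,\beta\sigma^2K^{-2}e^{-(K+2)^2/2}.$$

The choice $\alpha=1$ is always allowed.

### 4.2 Proof of Theorem 1

#### 4.2.1 The construction

Let $b=kΔ$. Let $S\ge b$ be a large number, to be chosen at the end in terms of $d,k,\Delta$ only. Set $R=S^5$, take any $a\ge SR$, and put

$$T=\lambda^4a,\qquad A=\lambda^5a.$$

Consider the $512$ vertices

$$V=\{0,a\}^5\times\{0,A\}^4\times\{0\}^{d-9}$$

and one further vertex $v_0=Ae_{10}$. Let $F^{\rm hi}\subset V$ be the face on which only coordinates $1,\dots,5$ may be nonzero. Let $F^{\rm mid}\subset V$ be the face on which only coordinates $6,\dots,9$ may be nonzero. A vertex is *odd* or *even* according to its number of nonzero coordinates.

The true means are as follows.

* We divide $k-34$ means as evenly as possible among the vertices of $V$. The $n_v$ means assigned to $v$ are $v+i\Delta e_1$, for $1\le i\le n_v$.
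* We place one mean at each of the $16$ odd vertices of $F^{\rm hi}$, and one at each of the $8$ odd vertices of $F^{\rm mid}$.
* We place ten *light* means at $v_0+te_1$, where
$$t\in\{\pm R,\ \pm R',\ \pm(5R-\Delta),\ \pm5R,\ \pm(5R+\Delta)\},\qquad R'=\sqrt{49R^2+2\Delta^2}.$$

This mixture is $\Delta$-separated, and $G_\mu(B(v,b))\ge1/1000$ for every $v\in V$.

We obtain three candidates by modifying $\mu$.

* In $\theta^{\rm hi}$, the means at the odd vertices of $F^{\rm hi}$ move to its even vertices.
* In $\theta^{\rm mid}$, the same exchange is made on $F^{\rm mid}$ instead.
* In $\theta^{\rm lo}$, the light means are replaced by one mean at each of $t=\pm5R$ and two means at each of $t=\pm R,\pm R'$.

The difference $G_{\theta^{\rm hi}}-G_\mu$ annihilates polynomials of degree less than $5$, because each such monomial omits one of the first five variables. In the same way, $G_{\theta^{\rm mid}}-G_\mu$ annihilates polynomials of degree less than $4$. So does $G_{\theta^{\rm lo}}-G_\mu$, since both lists of values of $t$ are symmetric and have sum of squares $250R^2+8\Delta^2$.

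Fix a weighting $w$, and suppose for a contradiction that $L_w$ has no bad local minimum. Define the finite quantities

$$W=w([1,b]),\qquad I=\int_{(b,T]}\Big(b^2+\frac{\sigma^4}{a^2}\Big)dw,\qquad H=\int_{(T,\infty)}\frac{a^8}{\max(\sigma,A)^6}\,dw,$$

and let $E=\lambda b^2W+k^{-2}I$.

#### 4.2.2 The loss at the first two candidates

Let $\theta'$ be $\theta^{\rm hi}$ or $\theta^{\rm mid}$. Every true mean is within $\Delta$ of a fitted mean, so Lemma 1 gives $\ell_\sigma(\theta')\le C\lambda b^2$ for $\sigma\le b$.

For $\sigma\ge b$, apply Lemma 2(b) with $\rho=b$ and $D=a/2$ to each atom of $G_{\theta'}-G_\mu$. There are at most $32$ atoms, each of weight $\pm1/k$, so

$$\ell_\sigma(\theta')\le Ck^{-2}(b^2+\sigma^4/a^2).\tag{4}$$

The levels $\sigma\le T$ therefore contribute at most $CE$ to $L_w(\theta')$.

Now let $\sigma>T$. Lemma 2(a) gives

$$\ell_\sigma(\theta^{\rm hi})\le Ck^{-2}\frac{a^{10}}{\sigma^8}\le Ck^{-2}\lambda^{-2}\frac{a^8}{\max(\sigma,A)^6},$$

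where we used $a^2A^6/T^8=\lambda^{-2}$. For $\theta^{\rm mid}$, we use (4) when $\sigma\le11A$. When $\sigma>11A$, Lemma 2(a) gives the bound $Ck^{-2}A^8/\sigma^6$. In both cases the result is at most $Ck^{-2}\lambda^{50}a^8/\max(\sigma,A)^6$. Consequently,

$$L_w(\theta^{\rm hi})\le CE+Ck^{-2}\lambda^{-2}H,\qquad L_w(\theta^{\rm mid})\le CE+Ck^{-2}\lambda^{50}H.\tag{5}$$

#### 4.2.3 The barrier at intermediate noise

We claim that

$$k^{-3/2}\tau^2\,w([\tau,1.1\tau])\le L_w(\theta^{\rm mid})\qquad\text{for all }\tau\in[b,T].\tag{6}$$

The set $V$ consists of $16$ translates of $F^{\rm hi}$, which we call *groups*. They are at distance at least $A$ from one another and from $v_0$. Each mean of $\theta^{\rm mid}$ that is not light lies within $b$ of exactly one group.

Let $K_0=6+\sqrt{2\log(1000k)}$. Define $U_\tau$ by requiring each such fitted mean to stay within $1.1K_0\tau$ of its group, and each light fitted mean to stay within $11\tau$ of the set of light true means. Both radii are $O(A/\sqrt\lambda)$.

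The set $U_\tau$ is compact and contains $\theta^{\rm mid}$. A group containing an odd vertex of $F^{\rm mid}$ has fewer fitted means than true means. The open balls of radius $\Delta/2$ about those true means are disjoint, so one of them contains no fitted mean. Thus every point of $U_\tau$ misses a component.

Let $\theta\in\partial U_\tau$ and $\sigma\in[\tau,1.1\tau]$. Some fitted mean $z$ meets its constraint with equality.

Suppose first that $z$ is not light, and let $y$ be a nearest vertex of its group. Then $K=|z-y|/\sigma$ lies in $[K_0,1.1K_0]$. Since $b\le\sigma$, Lemma 3 applies with $f=1/k$, $\beta=1/1000$ and $\alpha=1$. It gives $\ell_\sigma(\theta)\ge\sigma^2k^{-1.21-o(1)}$.

Suppose instead that $z$ is light, and let $y$ be a nearest light true mean. Then $K\in[10,11]$. Lemma 3 applies with $f=\beta=1/k$ and $\alpha=10/k$, because the ball in its hypothesis has radius $O(A/\sqrt\lambda)$ and contains only light means. It gives $\ell_\sigma(\theta)\ge c\sigma^2/k$.

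In both cases $\ell_\sigma(\theta)\ge k^{-3/2}\tau^2$. Integrating over $\sigma$ and using (3) proves (6).

#### 4.2.4 The barrier at high noise

Let

$$U^{\rm hi}=\{\theta:\ \|\theta_i-\theta^{\rm hi}_i\|_\infty\le a/4\text{ for all }i\}.$$

Counting means near an odd vertex of $F^{\rm hi}$ shows that every point of this set misses a component. The following lemma is proved in the appendix.

**Lemma 4.** *For $\theta\in\partial U^{\rm hi}$ and $\sigma>T$, we have $\ell_\sigma(\theta)\ge ck^{-2}a^8/\max(\sigma,A)^6$.*

By (3), (5) and Lemma 4,

$$ck^{-2}H\le CE+Ck^{-2}\lambda^{-2}H.$$

For large $k$, the last term is at most half of the left side. Using (5) once more, we obtain

$$H\le Ck^2E,\qquad L_w(\theta^{\rm mid})\le C\lambda^{50}E.\tag{7}$$

#### 4.2.5 The weighting has a light tail

Cover $(b,T]$ by the intervals $[\tau,1.1\tau]$ with $\tau=1.1^nb\le T$. By (6) and (7),

$$I\le Ck^{3/2}\lambda^{50}E\sum_\tau\Big(\frac{b^2}{\tau^2}+\frac{\tau^2}{a^2}\Big)\le Ck^{3/2}\lambda^{58}E.$$

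For $k\ge k_0(d)$, this gives $k^{-2}I\le E/2$, and hence $E\le2\lambda b^2W$.

From now on, $C'$ denotes constants that depend on $d,k,\Delta$ but not on $S$, $a$ or $w$. Substituting into (6) and (7), we have shown that

$$w([\tau,1.1\tau])\le\frac{C'W}{\tau^2}\quad(b\le\tau\le T),\qquad H\le C'W.\tag{8}$$

In particular, $W>0$, since otherwise $w=0$.

#### 4.2.6 The barrier at low noise

Let

$$U^{\rm lo}=\{\theta:\ \max_i|\theta_i-\theta^{\rm lo}_i|\le1\}.$$

Every point of this set misses the light component at $t=5R+\Delta$. We bound $\ell_\sigma(\theta)-\ell_\sigma(\theta^{\rm lo})$ from below for $\theta\in\partial U^{\rm lo}$, in three ranges of $\sigma$.

**The range $\sigma\le S$.** Split the true and fitted means into clusters: one at each vertex of $V$, and six light clusters at $t=\pm R,\pm R',\pm5R$. Each cluster has diameter at most $2b$, and distinct clusters are at least $R/2$ apart.

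Let $\theta_P$ and $\mu_P$ be the fitted and true means in cluster $P$, each list carrying its uniform probability measure. Let $n_P$ be the number of true means in $P$. Define the decoupled loss

$$\ell^\infty_\sigma(\theta)=\sum_P\frac{n_P}k\,\ell_\sigma(\theta_P;\mu_P).$$

As a function of $\theta-\theta^{\rm lo}$, it does not depend on $S$ or $a$.

For each $\sigma$, the point $\theta^{\rm lo}$ is the unique minimizer of $\ell^\infty_\sigma$ on $U^{\rm lo}$. To see this, consider first a cluster at $t=\pm5R$. It has one fitted mean, and its loss is a constant plus the squared distance from that mean to the center of the cluster. In every other cluster, the loss vanishes at $\theta^{\rm lo}$. Zero loss forces the two mixing measures to agree, which within $U^{\rm lo}$ forces $\theta_P=\theta^{\rm lo}_P$.

By compactness, there is $\gamma=\gamma(d,k,\Delta)>0$ such that

$$\ell^\infty_\sigma(\theta)-\ell^\infty_\sigma(\theta^{\rm lo})\ge\gamma\,\mathbf 1\{\sigma\le b\}\qquad\text{for }\theta\in\partial U^{\rm lo},\ \sigma\ge1.$$

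To compare the two losses, let $\theta\in U^{\rm lo}$ and $x=\mu_j+\sigma Z$, with $\mu_j$ in cluster $P$. Lemma 1 gives

$$|m_\theta(x)-m_{\theta_P}(x)|\le\mathbb E_\theta\big[|Y-m_{\theta_P}(x)|\,\mathbf 1\{Y\notin P\}\mid x\big]\le\frac CR\,\mathbb E_\theta\big[|Y-\mu_j|^2\mid x\big]\le\frac{C'S^2(1+|Z|^2)}R.$$

The same bound holds with $\mu$ in place of $\theta$. Since $|m_{\theta_P}-m_{\mu_P}|\le2b$, it follows that

$$|\ell_\sigma-\ell^\infty_\sigma|\le C'S^4/R=C'/S\qquad\text{on }U^{\rm lo}.$$

By (8), $w([1,S])\le C'W$. This range therefore contributes at least $(\gamma-C'/S)W$ to $L_w(\theta)-L_w(\theta^{\rm lo})$.

**The range $S<\sigma\le T$.** By Lemma 1, $\sqrt{\ell_\sigma}$ is $C'$-Lipschitz on $U^{\rm lo}$, and $\sqrt{\ell_\sigma(\theta^{\rm lo})}\le C'\sigma$. Hence $\ell_\sigma(\theta)-\ell_\sigma(\theta^{\rm lo})\ge-C'\sigma$. Summing (8) over $\tau=1.1^nS$ shows that this range contributes at least $-C'W/S$.

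**The range $\sigma>T$.** Apply Lemma 2(a) with $y=v_0$, $r=8R$, $j=4$ and $\beta=10/k$. It gives $\ell_\sigma(\theta^{\rm lo})\le CR^8/\sigma^6$. Since $\ell_\sigma(\theta)\ge0$, this range contributes at least

$$-C\lambda^6(R/a)^8H\ge-C'W/S.$$

Adding the three contributions gives

$$L_w(\theta)-L_w(\theta^{\rm lo})\ge(\gamma-C'/S)\,W\qquad\text{for all }\theta\in\partial U^{\rm lo}.$$

Choose $S>C'/\gamma$. This choice does not depend on $w$, and it contradicts (3). The proof of Theorem 1 is complete. ∎

### 4.3 Proof of Theorem 2

Keep the parameters $b,S,R,a,T,A$, and now let

$$V=\{0,1,2,4,7,9,10,11\}\cdot Ae_1,\qquad v_0=-Ae_1.$$

Divide $k-14$ means among $V$ as before, place the same ten light means near $v_0$, and add one mean at each point of $\{1,2,9,10\}\cdot Ae_1$. Define $\theta^{\rm lo}$ as before. Obtain $\theta^{\rm mid}$ by moving the four added means to $\{0,4,7,11\}\cdot Ae_1$.

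These two quadruples are a classical Prouhet–Tarry–Escott pair. Both have first three power sums $22$, $186$ and $1738$. Thus $G_{\theta^{\rm mid}}-G_\mu$ again annihilates polynomials of degree less than $4$.

Suppose that $L_w$ has no bad local minimum. The proofs of (6) and of the second bound in (5) apply unchanged, with each vertex forming its own group. It remains to obtain (7), which we do by choosing the scale $a$ to suit $w$.

The numbers $w_n=w([1.1^n,1.1^{n+1}))$ are summable. Hence there are arbitrarily large $n$ with $w_n\ge w_{n'}$ for all $n'\ge n$. Choose such an $n$, and set $T=1.1^n$, with $n$ large enough that $a=\lambda^{-4}T\ge SR$. Then (6) gives

$$H\le w_n\sum_{n'\ge n}\frac{a^8}{1.1^{6n'}}\le CT^2w_n\le Ck^{3/2}L_w(\theta^{\rm mid}).$$

Substituting this into (5) yields

$$L_w(\theta^{\rm mid})\le CE+C\lambda^{50}k^{-1/2}L_w(\theta^{\rm mid}).$$

For large $k$, both bounds in (7) follow. Sections 4.2.5 and 4.2.6 now give the same contradiction. ∎

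### 4.4 Proof of Theorem 3

Here constants may depend on $w$. Set

$$q=\max(p,1),\qquad J=\lfloor k^\varepsilon\rfloor,\qquad r=J^{-5},\qquad\Gamma=\frac{r^p}{J^3k}.$$

We first study a problem in which each cluster is collapsed to a point, and then restore the separation.

#### 4.4.1 The collapsed problem

Let $\bar\mu$ place $n^*_v\in\{\lfloor k/J\rfloor,\lceil k/J\rceil\}$ means at each site $v\in\{1,\dots,J\}$, with $\sum_vn_v^*=k$. Let $\bar\theta$ place $n_v$ means at $v$, where $\sum_vn_v=k$ and

$$|n_v-n_v^*|\le J\sqrt k\qquad\text{for all }v.\tag{9}$$

For large $k$, we have $n_v\ge n_v^*/2\ge k/(4J)$. In particular, $p_{\bar\mu}\le2p_{\bar\theta}$.

Fix $\kappa\in(0,k^{-2}]$, and let $\omega$ be any measure on $[\kappa,\infty)$ with density between $c_1\sigma^{p-3}$ and $c_2\sigma^{p-3}$. Write $\bar\ell_\sigma(\theta)=\ell_\sigma(\theta;\bar\mu)$ and $\bar L=\int\bar\ell_\sigma\,d\omega$. We claim that, for large $k$ and uniformly in $\kappa$ and $\omega$,

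$$\bar L(\theta)\ge\bar L(\bar\theta)+\Gamma/2\qquad\text{whenever }\max_i|\theta_i-\bar\theta_i|=r.\tag{10}$$

**The initial loss.** For $\sigma\le J$, apply Lemma 2(b) at each site, with $\rho=0$ and $D=1$. For $\sigma>J$, apply Lemma 2(a) with $j=1$. Together these give

$$\sqrt{\bar\ell_\sigma(\bar\theta)}\le Ck^{-1/2}J^3\min(\sigma^2,J^2).\tag{11}$$

Integrating, we obtain

$$\bar L(\bar\theta)\le\frac{CJ^{10}}k,\qquad\int_\kappa^r\bar\ell_\sigma(\bar\theta)\,d\omega\le\frac{CJ^6r^{p+2}}k=\frac{C\Gamma}J.\tag{12}$$

**The cost of stray means.** Consider an interval at distance $\delta\in[1/k,r]$ from a site $y$, of length at most $\delta/\lambda$. Suppose that it contains at least a fraction $f\ge1/k$ of the fitted means. Let $z$ be its endpoint nearest to $y$, and put $K_1=6+\sqrt{2\log(4J/f)}=O(\sqrt\lambda)$.

For $\sigma\in[\delta/(K_1+1),\delta/K_1]$, Lemma 3 applies with $\beta=1/(4J)$ and $\alpha=1$. It gives

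$$\bar\ell_\sigma(\theta)\ge k^{-o(1)}J^{-2}f\delta^2.$$

This range of $\sigma$ lies in $[\kappa,r]$ and has $\omega$-measure at least $k^{-o(1)}\delta^{p-2}$. Therefore

$$\int_\kappa^r\bar\ell_\sigma(\theta)\,d\omega\ge J^{-3}f\delta^p.\tag{13}$$

**The average displacement.** Suppose that $\theta$ violates (10). Then $\bar L(\theta)\le CJ^{10}/k$ by (12). Since $f,\delta\le1$, every interval as above satisfies

$$(f\delta)^q\le f\delta^p\le CJ^{13}/k.$$

The points whose distance to the nearest site lies in $[1/k,r]$ can be covered by $CJ\lambda^2$ such intervals. Hence

$$\frac1k\sum_i|\theta_i-\bar\theta_i|\le\frac1k+CJ\lambda^2\Big(\frac{J^{13}}k\Big)^{1/q}\le J^{15}k^{-1/q}.\tag{14}$$

**The saving at large noise.** Let $\sigma\ge r$. Apply Lemma 2(a) with $G=G_\theta$, $G'=G_{\bar\theta}$ and $j=1$ to each difference $\delta_{\theta_i}-\delta_{\bar\theta_i}$. With (14) and $p_{\bar\mu}\le2p_{\bar\theta}$, this gives

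$$\|m_\theta-m_{\bar\theta}\|_{L^2(p_{\bar\mu})}\le CJ^{16}k^{-1/q}.$$

Expanding the square in the definition of $\bar\ell_\sigma(\theta)$ and using (11), we find

$$\bar\ell_\sigma(\bar\theta)-\bar\ell_\sigma(\theta)\le CJ^{21}k^{-1/2-1/q}.$$

Since $\omega([r,\infty))\le Cr^pJ^{10}$, the total saving on these levels is at most

$$C\Gamma J^{34}k^{1/2-1/q}\le C\Gamma/J^2.$$

On the other hand, one fitted mean is at distance exactly $r$ from its site. By (13), the levels below $r$ contribute at least $\Gamma$ to $\bar L(\theta)$. With (12), this gives

$$\bar L(\theta)-\bar L(\bar\theta)\ge\Gamma(1-C/J)\ge\Gamma/2.$$

This contradicts the choice of $\theta$, and proves (10).

#### 4.4.2 Restoring the separation

For a large scale $a$, take the true means to be $av+i\Delta$, for $1\le v\le J$ and $1\le i\le n_v^*$. Each initial mean is a uniformly chosen true mean plus standard Gaussian noise. Let $\bar\theta_i$ be the site from which $\theta^0_i$ was drawn, and let $n_v$ be the resulting counts.

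By Hoeffding's inequality, (9) fails with probability at most $2Je^{-2J^2}$. By Stirling's formula, $n_v=n_v^*$ for all $v$ with probability at most $e\sqrt k\,(2\pi\lfloor k/J\rfloor)^{-J/2}$. Some noise variable exceeds $k$ in absolute value with probability at most $2ke^{-k^2/2}$. For large $k$, these probabilities sum to at most $e^{-k^\varepsilon}$. We assume that none of the three events occurs.

Define $\omega_a(B)=a^{2-p}w(aB)$. By scaling,

$$a^{-p}L_w(\theta)=\int\ell_s(\theta/a;\mu/a)\,d\omega_a(s).$$

When $a\ge\sigma_0/\kappa$, the restriction of $\omega_a$ to $[\kappa,\infty)$ satisfies the hypothesis on $\omega$ in Section 4.4.1.

Every true mean is within $2k\Delta$ of an initial mean. By Lemma 1, the levels $s<\kappa$ contribute at most $C\lambda\kappa^p+o(1)$ to $a^{-p}L_w(\theta^0)$, as $a\to\infty$. Fix $\kappa$ so that $C\lambda\kappa^p\le\Gamma/4$.

For $s\ge\kappa$, the function $\ell_s(\theta;\mu)$ is Lipschitz in $(\theta,\mu)$ on bounded sets, uniformly in $s$. Indeed, at $x=\mu_j+sZ$ the posterior weights are the softmax of $(\theta_ix-\theta_i^2/2)/s^2$. The derivatives of these expressions in $(\theta,\mu)$ are $O(1+|Z|)$, and the same holds for the true posterior weights. Moreover, $\mu/a\to\bar\mu$ and $\theta^0/a\to\bar\theta$ uniformly on our event, and $\omega_a([\kappa,\infty))$ stays bounded.

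It follows from (10) that, for a sufficiently large deterministic $a$,

$$L_w(\theta)>L_w(\theta^0)\qquad\text{whenever }\max_i|\theta_i-a\bar\theta_i|=ar.$$

The connected component in the theorem is therefore contained in the box $\max_i|\theta_i-a\bar\theta_i|<ar$. Some site has $n_v<n_v^*$, so every point of this box misses a component of the mixture. ∎

## A Proofs of Technical Lemmas

### A.1 Proof of Lemma 1

The posterior has density $e^{-|x-y|^2/2\sigma^2}/\zeta$ with respect to $G$, where $\zeta\ge\beta e^{-\rho^2/2\sigma^2}$. Its KL divergence from $G$ is nonnegative, so

$$\mathbb E_G\big[|Y-x|^2\mid x\big]\le-2\sigma^2\log\zeta.$$

Together with Jensen's inequality, this proves the first claim. Applying it to $G_\theta$ and $G_\mu$ at $x=\mu_j+\sigma Z$, with $\beta=1/k$, gives the bound on $\ell_\sigma$.

Let $\psi_i(x)$ be the posterior weight of $\theta_i$. The derivative of $m_\theta(x)$ in a direction $(u_1,\dots,u_k)$ is

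$$\sum_i\psi_iu_i+\sigma^{-2}\sum_i\psi_i\,(\theta_i-m_\theta)\langle u_i,x-\theta_i\rangle.$$

If $\max_i|u_i|\le1$, the Cauchy–Schwarz inequality bounds its norm by

$$1+\sigma^{-2}\,\mathbb E_\theta\big[|Y-x|^2\mid x\big]\le1+(\rho/\sigma+|Z|)^2+2\lambda.$$

Taking the $L^2(p_\mu)$ norm gives the Lipschitz bound. ∎

### A.2 Proof of Lemma 2

By translation and scaling, assume that $y=0$ and $\sigma=1$. Then

$$p_{G'}(x)\ge\beta e^{-|x|-1/2}\phi_1(x).\tag{15}$$

Lemma 1 and the bound $\log(1/\beta)\le\beta^{-1/2}$ give

$$\mathbb E_G\big[|Y|^2\mid x\big]\le C\beta^{-1/2}(1+|x|^2).\tag{16}$$

For (a), it follows from (16) that the derivatives of order $j$ of $u\mapsto(u-m_G(x))\phi_1(x-u)$ are bounded on the unit ball by

$$C\beta^{-1/2}(1+|x|)^{j+1}e^{|x|}\phi_1(x).$$

The measure $\nu$ annihilates the Taylor polynomial of degree $j-1$ at the origin. Bounding the remainder and using (15), we obtain

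$$N(\nu)^2\le C\beta^{-2}\|\nu\|^2r^{2j}\int(1+|x|)^{2j+2}e^{3|x|}\phi_1(x)\,dx.$$

The integral is bounded by a constant.

For (b), the hypothesis gives $|Y|\le\rho+|Y|^2/D$ on the support of $G$. By (16),

$$|m_G(x)|\le\rho+C\beta^{-1/2}(1+|x|^2)/D.$$

Substituting this bound and (15) into $N(\delta_0)^2=\int|m_G|^2\phi_1^2/p_{G'}$ proves the claim. ∎

### A.3 Proof of Lemma 3

Write $\phi_0=\phi_\sigma(0)$, and let $|u|\le\sigma$. Mass outside the large ball in the hypothesis contributes at most $\alpha\phi_0e^{-K^2/2}$ to either density, at both $y+u$ and $z+u$. Therefore

$$p_\theta(z+u)\ge fe^{-2}\phi_0,\qquad p_\mu(z+u)\le2\alpha e^{-(K-2)^2/2}\phi_0,$$

$$p_\theta(y+u)\le2\alpha\phi_0,\qquad p_\mu(y+u)\ge\beta e^{-2}\phi_0.$$

The function $g=\log(p_\theta/p_\mu)$ thus satisfies

$$g(z+u)-g(y+u)\ge\frac{(K-2)^2}2-4-\log\frac{4\alpha^2}{f\beta}\ge1.$$

By (1), $\nabla g=(m_\theta-m_\mu)/\sigma^2$. The Cauchy–Schwarz inequality along the segment from $y+u$ to $z+u$ gives

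$$\frac{\sigma^2}{K^2}\le\int_0^1|m_\theta-m_\mu|^2\big(y+u+t(z-y)\big)\,dt.$$

On all of these segments, $p_\mu\ge\beta\phi_0e^{-(K+2)^2/2}$. Multiply by this lower bound and integrate over $u\in B(0,\sigma)$. The right side is then at most $\ell_\sigma(\theta)$. Since $\phi_0\operatorname{vol}B(0,\sigma)$ depends only on $d$, the lemma follows. ∎

### A.4 Proof of Lemma 4

We test the two posteriors against a nonnegative function that vanishes at the vertices. This adapts a standard device from the method of moments (see, for example, [19]).

Every true mean, and every mean of $\theta^{\rm hi}$, is within $8R\le8a/k$ of a vertex in $V\cup\{v_0\}$. In each coordinate, these vertices take values in $\{0,s\}$ for some $s\in\{a,A\}$. Since $\theta\in\partial U^{\rm hi}$, there are a fitted mean $z$ and a coordinate $j$ such that $z_j$ is at distance at least $a/6$ from both $0$ and $s$.

Put $h=1/\max(\sigma,A)$ and

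$$Q(t)=(e^{ht}-1)^2(e^{ht}-e^{hs})^2=\sum_{n=0}^4q_ne^{nht},\qquad|q_n|\le C.$$

All coordinates of all means lie in $[-2A,2A]$. On this interval, $Q(t)$ is within constant factors of $h^4t^2(t-s)^2$. Hence $Q(z_j)\ge ch^4a^4$, while $Q\le Ch^4R^2A^2$ at the $j$-th coordinate of every true mean.

Let $x\in B(z,\sigma)$. The posterior weight of $z$ satisfies

$$\psi(x)=\frac{\phi_\sigma(x-z)}{k\,p_\theta(x)}\ge\frac{e^{-1/2}}k.$$

Since $R^2A^2\le\lambda^{10}a^4/k^2$, it follows for large $k$ that

$$\mathbb E_\theta[Q(Y_j)\mid x]-\mathbb E_\mu[Q(Y_j)\mid x]\ge c\,\psi(x)h^4a^4.\tag{17}$$

Shifting $x$ by $\sigma^2ue_j$ tilts the posterior by $e^{uY_j}$. Thus, for any mixing measure $G$,

$$\mathbb E_G\big[e^{nhY_j}\mid x\big]=\exp\Big(\int_0^{nh}m_G(x+\sigma^2ue_j)_j\,du\Big).$$

For $G_\theta$ and $G_\mu$, and for $n\le4$, the exponent is at most $8$ in absolute value. The left side of (17) is therefore at most $C\int_0^{4h}|m_\theta-m_\mu|(x+\sigma^2ue_j)\,du$. By the Cauchy–Schwarz inequality,

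$$\psi(x)^2h^8a^8\le Ch\int_0^{4h}|m_\theta-m_\mu|^2(x+\sigma^2ue_j)\,du.\tag{18}$$

We need two comparisons of densities. Both use the fact that $x$ is within $C(A+\sigma)$ of every mean.

First, $p_\mu(x)\le Cp_\mu(x+\sigma^2ue_j)$ for $0\le u\le4h$. Indeed, the shift changes each Gaussian exponent by at most $Ch(A+\sigma)+8h^2\sigma^2\le C$.

Second, $p_\theta(x)\le Cp_\mu(x)$. A fitted mean and a true mean at the same vertex are within $Ca$ of each other. Their exponents at $x$ therefore differ by at most $Ca(A+\sigma)/\sigma^2$, which is bounded because $\sigma>T\ge\sqrt{aA}$. Moreover, each vertex has at most twice as many fitted means as true means.

The second comparison and the bound $p_\theta\le\phi_\sigma(0)$ give

$$\psi^2p_\mu\ge ck^{-2}\sigma^{-d}\qquad\text{on }B(z,\sigma).$$

Multiply (18) by $p_\mu(x)$, integrate over this ball, and use the first comparison. We obtain

$$ck^{-2}h^8a^8\le Ch^2\,\ell_\sigma(\theta),$$

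which is the claimed bound. ∎
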